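\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\KWP}{\mbox{KW$^{+}$}}

\begin{document}
\title{A Short Proof for Representative Subset Selection\\ over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keeping a summary of recent data within several budgets is commonly modeled as
monotone submodular maximization under a $d$-knapsack constraint over a sliding
window. The main theorem of Wang, Li and Tan states that their
\textsc{KnapWindowPlus} algorithm (\KWP) is a
$\frac{1-\varepsilon'}{2+2d}$-approximation for this problem. We give a
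self-contained proof from one short lemma. Earlier analyses follow a threshold
determined by the optimum and distinguish several ways in which the knapsacks may
fill up. We follow a threshold determined by the value that the algorithm returns.
At this threshold no element is ever refused for lack of room, so those cases do not
arise. The proof improves the ratio to $\frac{1-\varepsilon'}{2+d}$, and the lemma
also yields the guarantees of \textsc{KnapStream} and \textsc{KnapWindow}. Like the
original proof, ours uses that the value reported by a streaming instance never
decreases. We make this requirement explicit and show that the theorem fails
without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a dataset is too large to be read or trained on in full, a few well-chosen
elements have to stand in for it. Finding them is the task of \emph{representative
subset selection}. The quality of a selection is usually measured by a monotone
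submodular function, such as coverage or entropy, while its size, length or price is
limited by budgets~\cite{BMKK,LB,YXC}. If the data arrives as a stream and only the
last $W$ elements matter~\cite{DGIM}, the task becomes submodular maximization under
a $d$-knapsack constraint (SMDK) over a sliding window.

Wang, Li and Tan~\cite{WLT} gave three algorithms for SMDK. \textsc{KnapStream} (KS)
handles append-only streams, \textsc{KnapWindow} (KW) handles a window that is stored
in full, and \textsc{KnapWindowPlus} (\KWP) handles a window without storing it.
Their guarantees are expressed through
\begin{equation}\label{eq:eps}
  \varepsilon=\min(\delta,\tfrac12)+\lambda,\qquad \varepsilon'=\varepsilon+\beta,
\end{equation}
where $\delta$ bounds the share of a budget that one element can consume, and
$\lambda,\beta$ are accuracy parameters. KS and KW have ratio
$\frac{1-\varepsilon}{1+d}$. The main theorem~\cite[Theorem~3]{WLT} gives \KWP{} the
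ratio $\frac{1-\varepsilon'}{2+2d}$.

The original proof has two layers. The first analyzes KS. It locates a threshold
proportional to the optimum and asks whether the corresponding solution is nearly
full, still has room, or was blocked by a large element. The second layer passes to
the window through a three-way invariant proved by induction. The second layer can be
shortened with arguments of Epasto et al.~\cite{ELVZ} and Chen et al.~\cite{CNZ}, and
the result is the simplest earlier proof known to us. It still contains the whole
first layer.

In this paper, we remove the case analysis by examining a different threshold.
Suppose that KS returns the value $h$. A solution that demands a gain of $2h$ per
unit of cost can spend at most half of any budget, since its value is at most $h$.
For the same reason, an element that meets this demand costs at most half of any
budget. The two halves fit together, so the budgets never interfere, and everything
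left out of the solution has a small marginal gain. For $\delta<\frac12$ the same
argument works with $h/(1-\delta)$ in place of $2h$. Our contributions are the
following.
\begin{itemize}
  \item We turn this observation into one inequality (Lemma~\ref{lm:key}), from which
  the guarantees of KS and KW are immediate.
  \item We prove the main theorem by adding two copies of the inequality
  (Theorem~\ref{thm:main}). As in the analysis of cardinality constraints
  in~\cite{ELVZ}, the two copies share the budget. This replaces $2+2d$ by $2+d$.
  \item We show that a property taken for granted in~\cite{WLT} cannot be dispensed
  with. If KS may forget its best solution, as a literal reading of the original
  pseudo-code allows, then the main theorem is false (Example~\ref{ex:forget}).
\end{itemize}

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:kw} treats KS and KW,
and Section~\ref{sec:kwp} treats \KWP. Section~\ref{sec:related} compares the proof
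with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\textbf{Streams and Windows.}
Elements $v_1,v_2,\ldots$ arrive in an arbitrary order. For a window size $W$, put
$t'=\max(1,t-W+1)$. The window at time $t$ is $A_t=\{v_{t'},\ldots,v_t\}$. Its
elements and their indices are \emph{active}, and earlier ones have \emph{expired}.

\textbf{Utilities.}
Each finite set $S$ has a utility $f(S)\ge0$. We write
$\Delta_f(v|S)=f(S\cup\{v\})-f(S)$.
\begin{definition}
The function $f$ is monotone and submodular if
$\Delta_f(v|S)\ge\Delta_f(v|S')\ge0$ whenever $S\subseteq S'$ and $v\notin S'$.
\end{definition}
We assume this throughout. Adding elements one at a time gives the familiar bounds
\begin{equation}\label{eq:sub}
  f(S\cup O)\le f(S)+f(O),\qquad
  f(O)\le f(S)+\sum_{v\in O\setminus S}\Delta_f(v|S).
\end{equation}

\textbf{Knapsacks.}
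Each element $v$ has costs $c_1(v),\ldots,c_d(v)\in[\gamma,\delta]$, where
$0<\gamma\le\delta\le1$. The algorithms know neither $\gamma$ nor $\delta$. A set $S$
is \emph{feasible} if $\sum_{v\in S}c_j(v)\le1$ for every $j$. SMDK asks for a
feasible subset of $A_t$ of the largest utility, and we denote this utility by
$\OPT_t$. Define the \emph{weights} $w(v)=\max_j c_j(v)$ and
$w(S)=\sum_{v\in S}w(v)$. Since $c_j(v)\le w(v)\le c_1(v)+\dots+c_d(v)$,
\begin{equation}\label{eq:weight}
  w(S)\le1\quad\Longrightarrow\quad S\text{ is feasible}
  \quad\Longrightarrow\quad w(S)\le d.
\end{equation}

\textbf{Parameters.}
Fix $\lambda,\beta>0$ and define $\varepsilon,\varepsilon'$ by~\eqref{eq:eps}. We
assume $\varepsilon<1$ and $\beta<1$, as the main theorem is vacuous otherwise.

\section{The KnapWindow Framework}\label{sec:kw}

Sections~\ref{sec:ks-alg} and~\ref{sec:kw-alg} recall the algorithms KS and KW
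of~\cite{WLT}. Section~\ref{sec:kw-analysis} proves the key lemma and derives their
guarantees.

\subsection{The KnapStream Algorithm}\label{sec:ks-alg}

KS (Algorithm~\ref{alg:ks}) keeps a \emph{candidate} $S_\phi$ for each \emph{live}
value $\phi$ of a geometric grid. An element joins a candidate if it passes the
\emph{threshold test} and the \emph{budget test}, which are the two conditions in
Line~\ref{ln:test}. Only live candidates are stored.

\begin{algorithm}[ht]
\caption{\textsc{KnapStream}~\cite{WLT}}\label{alg:ks}
\begin{algorithmic}[1]
  \Require A sequence $U$ of elements, the parameter $\lambda$
  \State $m,M\gets0$; \ $R\gets\emptyset$; \ $S_\phi\gets\emptyset$ for all
  $\phi\in\Phi=\{(1+\lambda)^l: l\in\mathbb{Z}\}$
  \For{each $v$ of $U$ in turn}
    \If{$f(\{v\})/\min_j c_j(v)>M$}
      \State $M\gets f(\{v\})/\min_j c_j(v)$; \ $m\gets f(\{v\})$
    \EndIf
    \State Call $\phi\in\Phi$ live if $m\le\phi\le(1+d)M$; reset all other
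    candidates to $\emptyset$\label{ln:reset}
    \For{each live $\phi$}
      \If{$\Delta_f(v|S_\phi)\ge\frac{\phi}{1+d}\,w(v)$ and $S_\phi\cup\{v\}$ is
      feasible}\label{ln:test}
        \State $S_\phi\gets S_\phi\cup\{v\}$
      \EndIf
    \EndFor
    \State $R\gets$ the best of $R$, $\{v\}$ and the live candidates\label{ln:record}
  \EndFor
  \State \Return $R$
\end{algorithmic}
\end{algorithm}

Let $\mathcal{H}(x)$ be the instance of KS started at $v_x$, and let $f[x,t]$ be the
utility it reports after reading $v_t$. The index $x$ is its \emph{checkpoint}. By
Line~\ref{ln:record},
\begin{equation}\label{eq:mono}
  f[x,u]\le f[x,t]\qquad\text{for }x\le u\le t.
\end{equation}
The proof of Theorem~3 in~\cite{WLT} invokes~\eqref{eq:mono} as a property of KS,
although the pseudo-code there keeps no trace of a deleted candidate. The
\emph{record} $R$ is the standard way to secure this property~\cite{CNZ}. It costs
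one stored set and affects no candidate. Section~\ref{sec:discussion} shows why it is
needed.

\subsection{The KnapWindow Algorithm}\label{sec:kw-alg}

KW stores $A_t$, starts an instance of KS every $L$ steps, and drops an instance when
its checkpoint expires. To produce $S_t$, it takes a copy of the oldest remaining
instance, or a fresh instance if there is none. It feeds the copy the active elements
not yet read and returns the copy's solution.

\subsection{Theoretical Analysis}\label{sec:kw-analysis}

We first bound the utility of an arbitrary set in terms of its weight and the output
of KS. All three theorems of this paper follow from this bound.

\begin{lemma}\label{lm:key}
If KS reads $U$ and returns a set of utility $h$, then every $O\subseteq U$ satisfies
\[
  f(O)\le h\Bigl(1+\frac{w(O)}{1-\varepsilon}\Bigr).
\]
\end{lemma}
\begin{proof}
Every singleton has utility at most $h$, so by~\eqref{eq:sub} we may assume $h>0$.
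Put $\rho=1-\min(\delta,\frac12)$. Choose $\phi\in\Phi$ so that $\tau=\phi/(1+d)$
satisfies
\[
  \frac{h}{\rho}\le\tau\le\frac{(1+\lambda)h}{\rho}
  \le\frac{h}{\rho-\lambda}=\frac{h}{1-\varepsilon}.
\]
We always have $m\le h\le\phi$, and $M$ only grows, so $\phi$ is live from the moment
$M$ reaches $\tau$. An element $v$ processed while $M<\tau$ has
$f(\{v\})\le Mw(v)<\tau w(v)$ and would fail the threshold test anyway. We may
therefore regard $\phi$ as live throughout.

Suppose that $v$ passes the threshold test at a moment when $S_\phi=S$. Summing the
gains of the members of $S$ gives $\tau w(S)\le f(S)\le h$, and likewise
$\tau w(v)\le f(\{v\})\le h$. Hence
\[
  w(S)\le\rho\qquad\text{and}\qquad w(v)\le\min(\rho,\delta)=1-\rho,
\]
so $v$ also passes the budget test, by~\eqref{eq:weight}. Thus every element outside
the final $S_\phi$ failed the threshold test against a subset of $S_\phi$. By
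submodularity,
\[
  f(O)\le f(S_\phi)+\sum_{v\in O\setminus S_\phi}\Delta_f(v|S_\phi)
  \le h+\tau w(O).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ks}
KS returns a feasible set $R$ with $f(R)\ge\frac{1-\varepsilon}{1+d}\,f(O)$ for every
feasible $O\subseteq U$.
\end{theorem}
\begin{proof}
Singletons and candidates are feasible. Apply Lemma~\ref{lm:key} with $w(O)\le d$.
\end{proof}

\begin{theorem}\label{thm:kw}
KW returns a feasible set $S_t\subseteq A_t$ with
$f(S_t)\ge\frac{1-\varepsilon}{1+d}\,\OPT_t$.
\end{theorem}
\begin{proof}
The set $S_t$ is the output of KS on some ordering of $A_t$.
\end{proof}

\textbf{The Complexity of KS and KW.}
Since $M\le m/\gamma$, at most $K=1+\log_{1+\lambda}\frac{1+d}{\gamma}$ values are
live at once. So KS makes $\mathcal{O}(K)$ evaluations of $f$ per element and stores
$\mathcal{O}(K/\gamma)$ elements. KW updates at most $\lceil W/L\rceil$ instances and
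replays fewer than $L$ elements. For $L=\lceil\sqrt W\rceil$ this takes
$\mathcal{O}(K\sqrt W)$ evaluations per step.

\section{The KnapWindowPlus Framework}\label{sec:kwp}

Section~\ref{sec:kwp-alg} recalls \KWP, and Section~\ref{sec:kwp-analysis} proves the
main theorem. Section~\ref{sec:discussion}, which is not part of the proof, examines
the role of the record.

\subsection{The KnapWindowPlus Algorithm}\label{sec:kwp-alg}

\textbf{Checkpoints.}
\KWP{} (Algorithm~\ref{alg:kwp}) starts an instance of KS at every arrival. It keeps a
list of checkpoints $x_1<\dots<x_s=t$, renumbered after each change, and
\emph{prunes} a checkpoint when its right neighbor is almost as good as its left
neighbor. The head of the list is initially $1$ and is only ever replaced by an
expired checkpoint, so $x_1\le t'$. After Line~\ref{ln:expire}, all other checkpoints
are active.

\begin{algorithm}[ht]
\caption{\textsc{KnapWindowPlus}~\cite{WLT}}\label{alg:kwp}
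\begin{algorithmic}[1]
  \Require The stream, the window size $W$, the parameters $\lambda$ and $\beta$
  \For{$t\gets1,2,\ldots$}
    \State Append the checkpoint $t$ and start $\mathcal{H}(t)$
    \State \textbf{while} $s\ge2$ and $x_2<t'$ \textbf{do} remove $x_1$ and its
    instance\label{ln:expire}
    \State Feed $v_t$ to $\mathcal{H}(x_1),\ldots,\mathcal{H}(x_s)$
    \State \textbf{while} $f[x_{i+2},t]\ge(1-\beta)f[x_i,t]$ for some $i$
    \textbf{do} remove $x_{i+1}$ and its instance\label{ln:prune}
    \State Output the post-processed solution $S_t$ of $\mathcal{H}(x)$, where $x$ is
    the first active checkpoint
  \EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Post-Processing.}
In~\cite{WLT}, each candidate has a buffer of at most $\eta$ rejected elements. Before
answering, \KWP{} greedily extends the candidates of $\mathcal{H}(x)$, within the
budgets, by active elements drawn from the buffers and from the candidates of
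$\mathcal{H}(x_1)$. As in KW, we take this to be done on a copy, so that no instance
retains an element older than its checkpoint. The details do not matter here. We use
only that $S_t$ is a feasible subset of $A_t$ with $f(S_t)\ge f[x,t]$.

\subsection{Theoretical Analysis}\label{sec:kwp-analysis}

We cover the window by two runs of KS, neither much better than the answer, and apply
Lemma~\ref{lm:key} to each.

\begin{theorem}\label{thm:main}
At every time $t$, the solution of \KWP{} satisfies
\[
  f(S_t)\ \ge\ \frac{(1-\beta)(1-\varepsilon)}{2+d}\,\OPT_t
  \ \ge\ \frac{1-\varepsilon'}{2+2d}\,\OPT_t.
\]
\end{theorem}
\begin{proof}
If $t'$ is a checkpoint, Theorem~\ref{thm:ks} applies. Otherwise $x_1<t'<x_2$. When
$x_2$ was created, its left neighbor was $x_2-1>x_1$. So $x_1$ and $x_2$ became
neighbors through Line~\ref{ln:prune}, at some time $u\in[x_2,t]$. The pruning
condition and~\eqref{eq:mono} give
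\[
  (1-\beta)f[x_1,u]\le f[x_2,u]\le f[x_2,t]\le f(S_t).
\]
Thus $f[x_1,u]$ and $f[x_2,t]$ are both at most $h=f(S_t)/(1-\beta)$.

Split an optimal solution for $A_t$ into the part $O_1$ that arrived before time
$x_2$ and the rest $O_2$. Apply Lemma~\ref{lm:key} to $O_1$ and $\mathcal{H}(x_1)$ at
time $u$, and to $O_2$ and $\mathcal{H}(x_2)$ at time $t$. Since
$w(O_1)+w(O_2)\le d$ by~\eqref{eq:weight},
\[
  \OPT_t\le f(O_1)+f(O_2)
  \le h\Bigl(2+\frac{w(O_1)+w(O_2)}{1-\varepsilon}\Bigr)
  \le\frac{2+d}{1-\varepsilon}\,h .
\]
This is the first inequality. The second follows from
$(1-\beta)(1-\varepsilon)\ge1-\varepsilon'$.
\end{proof}

\textbf{The Complexity of \KWP.}
The checkpoints are counted as in~\cite{WLT}. Suppose $f(\{v_t\})>0$ and let
$\theta=f[x_1,t]/f[x_s,t]$. After pruning, $f[x_{i+2},t]<(1-\beta)f[x_i,t]$ for all
$i\le s-2$, while every instance reports at least $f(\{v_t\})=f[x_s,t]$. Hence
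$s\le2+2\beta^{-1}\ln\theta$. The instances take $\mathcal{O}(sK)$ evaluations to
update and hold $\mathcal{O}(sK/\gamma)$ elements, records included. Our analysis
asks nothing of the buffers or the post-processing, so their cost is unchanged.

\subsection{Discussion}\label{sec:discussion}

Suppose that KS kept no record and returned the best among its currently live
candidates and the singletons it has read. The proof of Lemma~\ref{lm:key} would be
unaffected, since it concerns a candidate that is never emptied. So
Theorems~\ref{thm:ks} and~\ref{thm:kw} hold under either reading.
Theorem~\ref{thm:main} uses~\eqref{eq:mono} once, and without it even the original
ratio fails.

\begin{example}\label{ex:forget}
Run \KWP{} without records, with $d=29$, $W=57$, $\lambda=\beta=0.1$ and buffer size
$\eta=0$. Let $f$ be additive. Each element below costs $0.6$ in its \emph{heavy}
knapsacks and $0.001$ in all others.
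\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Element & $a$ & $o_i$ $(1\le i\le27)$ & $z$ & $b$ & $p_i$ $(1\le i\le27)$ & $q$\\\hline
Arrival time & $1$ & $1+i$ & $29$ & $30$ & $30+i$ & $58$\\\hline
Utility & $1201$ & $1201$ & $1$ & $40$ & $40$ & $60$\\\hline
Heavy knapsacks & $1$--$28$ & $i$ & $28$ & $1$--$28$ & $i$ & $1$--$28$\\\hline
\end{tabular}
\end{center}
A set is feasible exactly when no two of its members share a heavy knapsack. The
threshold test reads $\phi\le50f(\{v\})$. In each instance, $m$ is the largest
singleton utility read so far, and the live range is $[m,30000m]$.

Every candidate of $\mathcal{H}(1)$ is $\{a\}$ or empty, so $f[1,t]=1201$. In
$\mathcal{H}(29)$, the candidates with $\phi\in[40,50]$, such as $\phi=1.1^{39}$, take
$z$ and all the $p_i$. Those with $50<\phi\le2000$ take only $b$. Hence
$f[29,57]=1081$.

Checkpoints before $29$ always report at least $1201$, and those after $29$ at most
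$1080$. As $1080<0.9\cdot1201<1081$, the checkpoint $29$ is never pruned, and pruning
at time $57$ cannot stop until $x_1=1$ and $x_2=29$.

At time $58$, the element $q$ raises $m$ to $60$ in $\mathcal{H}(29)$, and
Line~\ref{ln:reset} of Algorithm~\ref{alg:ks} erases every candidate containing $z$.
Only $\{b\}$, $\{q\}$ and $\emptyset$ remain. Post-processing adds nothing because $a$
has expired, so $f(S_{58})=60$. However, $\OPT_{58}\ge27\cdot1201$ and
$\frac{1-\varepsilon'}{2+2d}=\frac1{200}$, so the original ratio would require
$f(S_{58})>162$.
\end{example}

\section{Related Work}\label{sec:related}

\textbf{Threshold algorithms} for streaming submodular maximization go back to Kumar
et al.~\cite{KMVV} and Badanidiyuru et al.~\cite{BMKK}. Yu et al.~\cite{YXC} treat $d$
knapsacks. Their proof, like that of Wang et al.~\cite{WLT}, brackets the optimum,
separates full candidates from those with room, divides the optimal set into $d$
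classes, and has a further lemma for large elements. Lemma~\ref{lm:key} retains only
the standard estimate for a candidate with room, because our choice of threshold
excludes the other outcomes. It takes the place of Lemmas~1 and~2 of~\cite{WLT} and of
the bracketing argument in their Theorem~1.

Relating a threshold to a value already achieved is a known device in algorithm
design. Kazemi et al.~\cite{KMZLK} use the best value so far to discard low
thresholds. Kuhnle~\cite{Kuhnle} and Li et al.~\cite{LFKK} compare marginal gains with
the value of the current set, and the last step of Lemma~\ref{lm:key} parallels
Observation~3.3 of~\cite{LFKK}. In the latter two algorithms the set may exceed the
budget. Here the choice is made only in the analysis, and it serves to show that the
budget test never fails. For a single knapsack in an append-only stream, Hajiaghayi et
al.~\cite{HMM} recently came arbitrarily close to the optimal ratio $\frac12$ with a
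different algorithm.

\textbf{Sliding-window algorithms} that prune a list of checkpoints descend from the
smooth histograms of Braverman and Ostrovsky~\cite{BO}. The closest precedent for our
window argument is the work of Epasto et al.~\cite{ELVZ} on cardinality constraints,
from which we take two ideas. One is to look at the moment when two checkpoints become
neighbors (their Lemma~4.2). The other is to bound each part of the optimum according
to its share of the budget (their Lemma~4.1 and Theorem~4.3). Their threshold comes
from an optimal value, and their proof distinguishes full and non-full candidates.

Chen et al.~\cite{CNZ} convert a streaming algorithm with ratio $r$ into a window
algorithm with ratio about $r/2$ if it satisfies~\eqref{eq:mono}, and about
$r^2/(1+r)$ otherwise. Krauthgamer and Reitblat~\cite{KR} give a related reduction for
subadditive functions. Both reductions take the streaming guarantee as an input, so
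they leave the analysis of KS to be done. Borassi et al.~\cite{BELVZ} develop an
alternative to histograms, which leads to different algorithms.
Table~\ref{tbl:comparison} collects the closest analyses.

\begin{table}[ht]
\centering\small
\caption{Analyses of threshold algorithms. Here $\zeta>0$ is arbitrarily small, while
$\varepsilon'$ is given by~\eqref{eq:eps} and includes the term
$\min(\delta,\frac12)$.}\label{tbl:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Analysis} & \textbf{Model} & \textbf{Constraint} & \textbf{Ratio} &
\textbf{Threshold taken from}\\\hline
Badanidiyuru et al.~\cite{BMKK} & append-only & cardinality & $\frac12-\zeta$ & optimum\\\hline
Yu et al.~\cite{YXC} & append-only & $d$-knapsack & $\frac1{1+2d}-\zeta$ & optimum\\\hline
Epasto et al.~\cite{ELVZ} & sliding window & cardinality & $\frac13-\zeta$ & optimum\\\hline
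\KWP, Wang et al.~\cite{WLT} & sliding window & $d$-knapsack & $\frac{1-\varepsilon'}{2+2d}$ & optimum\\\hline\hline
\KWP, Theorem~\ref{thm:main} & sliding window & $d$-knapsack & $\frac{1-\varepsilon'}{2+d}$ & output\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Every run of KS has a threshold at which the budgets play no part, and this threshold
can be read off from the output. The resulting inequality, used once, gives the
guarantees of KS and KW. Used twice, it gives the main theorem of Wang, Li and Tan
with the stronger ratio $\frac{1-\varepsilon'}{2+d}$.

\end{document}
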